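# Recovery Time versus Idle Switching in Probabilistic Swarm Distribution Guidance with Bounded Perception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop swarm guidance promises fast convergence with no movement at equilibrium, but it assumes that agents know densities exactly. This paper considers agents that observe $k$ randomly drawn agents per step, have $s$ internal states, and share no clock. In the mean-field model on a fixed connected arena, we determine the least time $T$ needed to reach a fixed tolerance from every initial state, given that at most a fraction $\sigma$ of the agents may move per step in the long run. Let $L=\log(1/\sigma)$. If agents see only positions, $T$ is of order $\sigma^{-1}e^{-cks}+L/k+1$. If they also see each other's states, with $s\ge2$ and $k\ge4$, it is of order $L(k+1)^{-cs}+\log L/\log(k+1)+1$. The upper and lower bounds differ only in constants, including $c$, which depend on the arena, the target and the tolerance. Thus fixed perception and fixed private memory improve on open-loop guidance by at most a constant factor. One visible bit and one observation reduce $T$ from order $1/\sigma$ to order $\log(1/\sigma)$. The upper bounds use local sensing, and the lower bounds allow global sensing. The exponential separation also holds for sufficiently large finite swarms.

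## I. Introduction

This paper asks how quickly a robotic swarm can restore a desired distribution over a set of bins if its agents must almost stand still whenever nothing needs restoring.

In *open-loop-type* guidance, every agent follows a fixed Markov chain whose stationary distribution is the desired one [2], [3]. Agents keep switching bins after convergence. Slowing the chain until only a fraction $\sigma$ of them move per step makes the convergence time of order $1/\sigma$. Berman et al. [3] identified this conflict between speed and long-term efficiency.

*Closed-loop-type* guidance was developed largely to remove the conflict. It includes quorum rules [4], gains computed from the global distribution [5], and feedback from neighbouring bins [1], [6]. In the framework of Jang, Shin and Tsourdos [1], movement dies out as each bin's share of its neighbourhood approaches the desired share. For continuum swarms, Emerick, Chhatoi and Bamieh [7] compare pointwise and gradient feedback, and leave controllers with memory and communication for future work.

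These results treat densities as known numbers. Yet the motivation in [1] is a fish, which perceives few of its neighbours and does not recruit them by signals as an ant does. A few observations cannot certify that a density is correct, so some false alarms are unavoidable. How much of the benefit of feedback survives?

Theorem 1 answers this question, up to constants, in terms of the idle rate, the number of observations and the memory. It concerns clockless agents in the mean-field model, with the arena and tolerance fixed and the guarantees required from every initial state. For a fixed number $k\ge4$ of observations, the optimal recovery time has the following orders as $\sigma\to0$.

| | Fixed memory (at least one bit) | Unrestricted memory |
|---|---|---|
| Agents see positions only | $1/\sigma$ | $\log(1/\sigma)$ |
| Agents also see internal states | $\log(1/\sigma)$ | $\log\log(1/\sigma)$ |

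Memory and signalling each remove one exponential. The range of sensing does not affect these orders. The lower-left entry is attained with one bit and a single observation per step.

Several ingredients have precedents. Dornhaus et al. [8] relate memory to accuracy in task allocation with noisy feedback about demand, and Oddi et al. [9] study quorum detection under anonymous communication. For a single observer, the limits of finite memory go back to Hellman and Cover [10], and logarithmic detection delay to Page [11] and Lorden [12]. Our lower bound for private memory uses the forest formula for Markov chains [13], in the manner of Solan [14]. The separation of rare and common states is related to density arguments for reaction networks [15]. Our amplifier combines majority restoration [16], the median rule [17] and levelled detection [18]. To our knowledge, the recovery-time law and the separation between private and visible memory are new.

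Section II defines the problem and states the main theorem. Section III gives design requirements for fast recovery, and Section IV gives protocols that meet them. Section V proves the lower bounds. Section VI treats finite swarms, and Section VII concludes.

### Notations

Logarithms are natural unless a base is shown, and $L=\log(1/\sigma)$. The symbols $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the arena, the desired distribution and the tolerance. Time indices are omitted when they are clear, and a prime on a time-varying quantity denotes its value one step later.

## II. Preliminaries

### A. Definitions

**Definition 1** (*Bins and desired distribution*). The arena is a connected undirected graph on $n\ge2$ bins. The desired distribution $\Theta$ has positive entries summing to one. We write $\theta=\min_i\Theta_i$, so $\theta\le1/n$.

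**Definition 2** (*Protocol*). Each agent occupies a bin and has one of at most $s$ internal states. In each step, all agents do the following simultaneously and independently.

1. The agent makes at most $k$ observations. For each one, it chooses a set of bins containing its own, and is shown an agent drawn uniformly from those in that set.
2. It chooses a new internal state, and either stays or moves to an adjacent bin.

In a *silent* protocol, an observation reveals the bin of the drawn agent. In a *signalling* protocol, it also reveals that agent's internal state.

All choices may be random. They may depend on the agent's bin and state, its observations so far in the step, and the parameters of the problem. They may not depend on time. A protocol is *local* if every chosen set consists of the agent's bin and at most one adjacent bin.

**Assumption 1** (*Large swarm*). Except in Section VI, the swarm is described by the distribution $\mu_t$ of an agent's pair (bin, internal state). The distribution $\mu_{t+1}$ is the law of the next pair when the agent and its observations are drawn from $\mu_t$.

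**Definition 3** (*Error and switching*). Let $x_i$ be the fraction of agents in bin $i$, and let $u_i=x_i/\Theta_i$. The *error* is $\max_i|u_i-1|$. Let $J_t(i,l)$ be the fraction of the swarm that moves from $i$ to $l$ in step $t$, and let $J_t=\sum_{i\ne l}J_t(i,l)$.

The map $\mu_t\mapsto\mu_{t+1}$ is continuous. Indeed, the contribution of a pair $(i,q)$ is $\mu_t(i,q)$ times a bounded function that is continuous wherever $x_i>0$.

### B. Problem Statement

Fix a tolerance $\epsilon\in(0,1/10]$. We seek protocols with two features.

**Desired Feature 1** (*Recovery time $T$*). For every $\mu_0$, the error is at most $\epsilon$ at all times $t\ge T$.

**Desired Feature 2** (*Idle rate $\sigma$*). For every $\mu_0$,
$$\limsup_{M\to\infty}\frac1M\sum_{t<M}J_t\le\sigma .$$

Since $\mu_0$ is arbitrary, the first feature covers deployment, loss of agents and corruption of their memories. Let $T_{\rm sil}(\sigma,k,s)$ and $T_{\rm sig}(\sigma,k,s)$ be the least recovery times of silent and signalling protocols with idle rate $\sigma$.

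**Theorem 1.** *There are $c,C>0$, with $C$ and $1/c$ bounded by a polynomial in $1/(\theta\epsilon)$, such that the following hold for all $0<\sigma\le1/3$.*

*(a) For all $k,s\ge1$,*
$$c\Big(\frac{e^{-Cks}}{\sigma}+\frac Lk+1\Big)\le T_{\rm sil}\le C\Big(\frac{e^{-cks}}{\sigma}+\frac Lk+1\Big).$$

*(b) For all $k\ge4$ and $s\ge2$,*
$$c\Big(\frac{L}{(k+1)^{Cs}}+\frac{\log L}{\log(k+1)}+1\Big)\le T_{\rm sig}\le C\Big(\frac{L}{(k+1)^{cs}}+\frac{\log L}{\log(k+1)}+1\Big).$$
*The lower bound holds for all $k,s\ge1$.*

*(c) For all $k\ge1$, we have $T_{\rm sig}(\sigma,k,2)\le C(L/k+1)$.*

*Every upper bound is attained by a local protocol.*

**Remark 1.** Parts (a) and (b) have the same form, $zB^{-cs}+\log_Bz+1$. For silent agents, $(z,B)=(1/\sigma,e^k)$. Signalling essentially replaces both quantities by their logarithms. In particular, no protocol has a finite recovery time and idle rate zero.

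## III. A Closed-loop-type Framework using Sampled Information

### A. The Biological Inspiration

Some ants detect a quorum through the rate at which they meet nestmates [19]. Suppose that such meetings pass on an alarm, and that the alarm narrowly fails to sustain itself at the desired density. In a slightly overcrowded bin it then grows exponentially. A very small rate of spontaneous alarms therefore suffices for a quick response.

### B. Fundamental Idea of the Proposed Approach

Suppose an agent observes one agent drawn from the adjacent bins $i$ and $l$. Assign the *score* $\theta/\Theta_i$ if the drawn agent is in $i$, and $-\theta/\Theta_l$ otherwise. The score lies in $[-1,1]$ and has mean
$$\Delta_{il}=\frac{\theta(u_i-u_l)}{x_i+x_l}=-\Delta_{li}. \tag{1}$$
Set $\Delta_{il}=0$ if both bins are empty. Let $h_i$ be the average of $\Delta_{il}$ over the neighbours $l$ of $i$.

We measure progress by
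$$Q=\sum_i\Theta_i\psi(u_i),\qquad \psi(u)=\max(u-\tfrac12,0)^2+\tfrac34-u .$$
For $u\ge0$ we have $\frac12(u-1)^2\le\psi(u)\le(u-1)^2$. Put $w_i=\max(u_i,\frac12)$, so that $\psi'(u_i)=2w_i-2$. Since $\psi'$ is 2-Lipschitz,
$$Q_{t+1}\le Q_t-2D_t+\frac{4J_t^2}{\theta},\qquad D_t:=\sum_{i\ne l}J_t(i,l)(w_i-w_l). \tag{2}$$

Fix the constants
$$\bar Q=\frac{\theta\epsilon^2}{8},\qquad \gamma=\frac{\theta\bar Q}{8n^3},\qquad \zeta=\frac{\theta^2\gamma^3}{n},\qquad \eta=\frac{\theta\zeta}{12}.$$
Each protocol has an integer time scale $H\ge2$, and we set $\beta=\eta/H$. A *window* is a block of $3H$ consecutive steps starting at some time $t_0\ge H$.

**Requirement 1.** $J_t\le\beta$ for all $t$.

**Requirement 2.** Every window with $Q_{t_0}\ge\bar Q$ satisfies $\sum_tD_t\ge\zeta\eta$, where the sum is over the window.

### C. Analysis

**Theorem 2.** *A protocol satisfying Requirements 1 and 2 has recovery time at most $CH$.*

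*Proof.* Over a window, the last term of (2) sums to at most $12\eta^2/(\theta H)\le\zeta\eta$. Hence a window that starts with $Q\ge\bar Q$ lowers $Q$ by at least $\zeta\eta$.

Within any window, $x$ changes by at most $6\eta$ in $\ell_1$. Since $|\psi'|\le2/\theta$, the value of $Q$ changes by at most $12\eta/\theta=\zeta\le\bar Q$.

Divide the time after $H$ into consecutive windows. Always $Q\le1/\theta$, so within $1+1/(\theta\zeta\eta)$ windows one starts with $Q<\bar Q$. From then on, $Q\le2\bar Q$ at the start of every window, and $Q\le3\bar Q$ at all times. The squared error is at most $2Q/\theta\le6\bar Q/\theta<\epsilon^2$. ∎

The next two lemmas show that a global error leaves a local trace that persists for a whole window.

**Lemma 1.** *Assume Requirement 1, and let $|t-t_1|\le3H$. Between these two times, each $u_i$ changes by at most $\zeta/4$. If $\max(u_i,u_l)\ge\frac12$ at time $t_1$, then $\Delta_{il}$ changes by at most $\zeta$.*

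*Proof.* Each $x_i$ changes by at most $3\eta$, which gives the first claim. For the second, $x_i+x_l\ge\theta/2$ at time $t_1$. Thus $x_i/(x_i+x_l)$ changes by at most $6\eta/\theta$. The mean score is an affine function of this ratio, with slope at most 2. ∎

**Lemma 2.** *Assume Requirement 1. If a window starts with $Q\ge\bar Q$, there are adjacent bins $i,l$ such that $u_i\ge1$ at its start and, throughout the window,*
$$x_i\ge\theta/2,\qquad h_i\ge7\gamma,\qquad \Delta_{il}\ge7\gamma,\qquad u_i-u_l\ge w_i-w_l\ge7\gamma. \tag{3}$$

*Proof.* At the start, $\bar Q\le\sum_j\Theta_ju_j^2-1\le\max_ju_j-1$, while $\min_ju_j\le1$. So $[1,1+\bar Q]$ contains an open interval of length $\bar Q/n$ that contains no value $u_j$. Let $S$ be the set of bins above this interval.

Some edge leaves $S$, and every such edge has mean score at least $\theta\bar Q/n$. The scores on edges inside $S$ cancel. Therefore
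$$\sum_{j\in S}\deg(j)\,h_j\ge\theta\bar Q/n .$$
Some $i\in S$ thus has $h_i\ge8\gamma$, and some neighbour $l$ has $\Delta_{il}\ge8\gamma$. Since $u_i\ge1$, equation (1) gives $u_i-u_l\ge8\gamma$, and hence $w_i-w_l\ge8\gamma$. Now apply Lemma 1 and $\zeta\le\gamma$. ∎

We call the edge $(i,l)$ of Lemma 2 the *witness* of the window.

## IV. Implementation Examples

The signalling protocols use a reversible move of the kind used in [1], [5].

**Definition 4** (*Gated move*). With probability $\beta$, an agent in bin $i$ *attempts a move*. It selects each neighbour $l$ with probability $1/n$, and otherwise stays. It then passes a gate with probability $g_{il}$, where $g_{il}=g_{li}$. If it passes, it moves to $l$ with probability $\theta/\Theta_i$.

**Lemma 3.** *Gated moves satisfy Requirement 1. They satisfy Requirement 2 if the gate of the witness is at least $\theta\gamma/2$ during the last $H$ steps of its window. If all gates are always at least $\sigma/2$, then $x\to\Theta$.*

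*Proof.* Requirement 1 is immediate. We have $J_t(i,l)=\beta\theta g_{il}u_i/n$, so
$$D_t=\frac{\beta\theta}{n}\sum_{\text{edges }\{i,l\}}g_{il}(u_i-u_l)(w_i-w_l).$$
Every term is nonnegative. By (3), the witness contributes at least $\eta(\theta/n)(\theta\gamma/2)(7\gamma)^2\ge\zeta\eta$ over the window.

For the last claim, write $u'=Pu$. The matrix $P$ is stochastic and reversible with respect to $\Theta$, and its diagonal entries are at least $\frac12$. Its spectrum therefore lies in $[0,1]$. Consequently $X=\sum_i\Theta_i(u_i-1)^2$ satisfies
$$X'\le X-\frac{\beta\theta\sigma}{2n}\sum_{\text{edges}}(u_i-u_l)^2\le\Big(1-\frac{\beta\theta\sigma}{2n^2}\Big)X. \tag{4}$$
The second inequality follows from Cauchy–Schwarz along a path between the largest and smallest values of $u$. ∎

With $g\equiv1$ and $H=\lceil1/\sigma\rceil$, we obtain an open-loop protocol with idle rate $\sigma$ and recovery time $C/\sigma$.

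### A. Example I: Recruitment by One Visible Bit

Each agent is *calm* or *alarmed*. Put
$$\gamma_1=\frac{\theta\gamma}4,\qquad r=\max(1,\lfloor\gamma_1k\rfloor),\qquad \delta=\frac{\gamma\gamma_1}{2e}\,\sigma^{1/r},\qquad H=\Big\lceil\frac{10}\gamma\log\frac4\delta\Big\rceil .$$

**Algorithm 1** (*One step of an agent in bin $i$*).

1. With probability $\beta$, attempt a gated move. For the selected neighbour $l$, observe $k$ agents from bins $i$ and $l$. Pass the gate if at least $r$ are alarmed, and otherwise pass with probability $\sigma/2$. End the attempt calm, whether or not a move occurs.
2. Otherwise, choose a neighbour $l$ uniformly and observe one agent from bins $i$ and $l$.
   - If calm, become alarmed with probability $\delta$. Add $\theta/(2\Theta_i)$ to this probability if the observed agent is alarmed and in $i$.
   - If alarmed, become calm with probability $\gamma$. Add $\theta/(2\Theta_l)$ to this probability if the observed agent is in $l$.

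The gate is symmetric because both ends of an edge sample the same population.

**Lemma 4.** *Let $a_i$ be the alarmed fraction of bin $i$. For the witness $(i,l)$ of a window, $a_i\ge\gamma$ from $2+2\gamma^{-1}\log(4/\delta)$ steps after the start until the end of the window. Moreover, $\limsup_t a_j\le\delta/\gamma$ for every bin $j$.*

*Proof.* Let $b_i\in[0,1]$ be the average of $\theta u_i/(x_i+x_l)$ over the neighbours $l$. Averaging step 2 gives
$$a_i'=\omega_i\Big[a_i\big(1+\tfrac12h_i-\gamma-\tfrac12b_ia_i\big)+(1-a_i)\delta\Big],\qquad \omega_i=\frac{(1-\beta)x_i}{x_i'}\le1. \tag{5}$$
The factor $\omega_i$ accounts for the agents that attempted a move, all of which are calm.

For the witness, $x_i'\le x_i+\beta$ and (3) give $\omega_i\ge1-3\beta/\theta\ge1-\gamma/200$. The bracket in (5) is at least
$$a_i(1+2\gamma-a_i/2)+(1-a_i)\delta,$$
whose first term is increasing on $[0,1]$. It follows that
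$$a_i'\ge(1+\gamma)a_i+\delta/4\quad\text{if }a_i\le\gamma,\qquad\quad a_i'\ge(1+\gamma)\gamma\quad\text{if }a_i\ge\gamma. \tag{6}$$
This proves the first claim.

By Lemma 3, $x\to\Theta$, so $h_j\to0$. Equation (5) gives $a_j'\le(1-\gamma+h_j/2)a_j+\delta$, which proves the second claim. ∎

*Proof of Theorem 1(c).* During the last $H$ steps of a window, the alarmed fraction of the two witness bins together is at least $(\theta/2)\gamma=2\gamma_1$. If $r=1$, the gate is at least $2\gamma_1$. Otherwise $r$ is at most the median number of alarmed observations, and the gate is at least $\frac12$. Lemma 3 and Theorem 2 give recovery time $CH\le C(L/k+1)$.

Since $r\ge\gamma_1k/2$, the probability of observing at least $r$ alarmed agents has limit superior at most
$$\binom kr\Big(\frac\delta\gamma\Big)^r\le\Big(\frac{2e\delta}{\gamma_1\gamma}\Big)^r=\sigma .$$
Hence $\limsup_tJ_t\le\frac32\beta\sigma\le\sigma$. ∎

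### B. Example II: Amplifying the Alarm

Let $k\ge4$ and $s\ge12$. In this subsection, put
$$r=\lfloor k/2\rfloor,\qquad m=\min\big(\lfloor s/4\rfloor-1,\ 1+\lceil\log_rL\rceil\big),$$
$$\delta=\frac{\gamma^2}{3200}\,\sigma^{1/r^{m-1}},\qquad H=\Big\lceil\frac{10}\gamma\log\frac4\delta\Big\rceil+m .$$
Besides its alarm, each agent holds a *latch* bit and a *level* in $\{0,\dots,m\}$. This uses $4(m+1)\le s$ states.

**Algorithm 2** (*Changes to Algorithm 1*).

1. In a move attempt, observe one agent from the two bins. Pass the gate if its level is $m$, and otherwise pass with probability $\sigma/2$. Reset the alarm, latch and level to zero.
2. In other steps, update the alarm as before, and also observe $2r-1$ agents from one's own bin.
   - If currently latched, take as the new level the minimum of $m$ and one plus their median level. Otherwise take level 0.
   - If the first of them is alarmed, set the latch. Otherwise clear it with probability $\gamma/200$.

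An agent makes at most $2r\le k$ observations, and Lemma 4 still holds.

*Proof of the upper bound in Theorem 1(b).* In a given bin, let $y$ be the latched fraction and $z_j$ the fraction with level at least $j$, so $z_0=1$. Then
$$y'=\omega\big[a+(1-a)(1-\tfrac\gamma{200})y\big],\qquad z_j'=\omega\,y\,\Pi(z_{j-1})\quad(1\le j\le m).$$
Here $\Pi(z)$ is the probability of at least $r$ successes in $2r-1$ trials with success probability $z$. Since $r\ge2$, we have $\Pi(z)\ge27/32$ for $z\ge3/4$. Also $\Pi(z)\le(4z)^r$ for all $z$.

Consider bin $i$ of a witness. Once $a\ge\gamma$,
$$1-y'\le(1-\gamma)(1-y)+\gamma/100 .$$
After a further $\lceil5/\gamma\rceil$ steps, $y\ge0.98$ and $\omega y\ge0.97$. As $0.97\cdot27/32>3/4$, induction on $j$ gives $z_m\ge3/4$ after $m$ more steps and until the window ends. The gate is then at least $3\theta/8$. Lemma 3 and Theorem 2 give recovery time
$$CH\le C\big(Lr^{-(m-1)}+m\big).$$
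Now $r\ge(k+1)^{1/3}$ and $\lfloor s/4\rfloor-2\ge s/16$, so this is the required bound.

For the idle rate, Lemma 4 gives $\limsup z_1\le\limsup y\le200\delta/\gamma^2$ in every bin. We also have $16z_j'\le(16z_{j-1})^r$. Therefore
$$16\limsup z_m\le(3200\delta/\gamma^2)^{r^{m-1}}=\sigma,$$
and $\limsup_tJ_t\le\sigma$.

For $2\le s<12$, the bound follows from part (c), since $L/k\le2L(k+1)^{-s/12}$. ∎

### C. Example III: Silent Agents

Put $\kappa=\gamma^3k$. An agent in bin $i$ casts a *vote* on a neighbour $l$ as follows.

- If $k\ge\gamma^{-2}$, it votes *up* when the mean of $k$ scores is at least $4\gamma$.
- Otherwise it takes one score $\chi$, and votes up with probability $\frac12+(\chi-4\gamma)/4$.

Using Hoeffding's inequality in the first case, both cases satisfy
$$\Pr(\text{up})\le p:=\tfrac12e^{-\kappa}\ \text{ if }\Delta_{il}\le2\gamma,\qquad \Pr(\text{up})\ge\tfrac{1+\gamma}2\ \text{ if }\Delta_{il}\ge6\gamma. \tag{7}$$

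Let $m_0=\max(1,\lfloor s/n\rfloor-1)$, so $m_0\ge s/(3n)$. Let $C_1=\log(6n^2/(\theta\zeta))$. If $\kappa m_0<C_1$, then $ks\le C$, and the open-loop protocol already meets the upper bound in Theorem 1(a). Otherwise put
$$m=\min\Big(m_0,\Big\lceil\frac{L+C_1}\kappa\Big\rceil\Big),\qquad H=\Big\lceil\max\Big(\frac{12m}{\gamma^3},\frac{e^{-\kappa m}}\sigma\Big)\Big\rceil .$$
Then $\kappa m\ge C_1$, and $H\le C(\sigma^{-1}e^{-cks}+L/k+1)$.

If $s\ge2n$, an agent stores a neighbour $l$ and a counter in $\{0,\dots,m\}$. A *reset* sets the counter to zero and picks a uniform neighbour of the agent's current bin.

**Algorithm 3** (*One step of a silent agent*).

1. Toss a move coin of probability $\beta$ and a reset coin of probability $1/H$.
2. If the move coin fires and the counter equals $m$, move to $l$ and reset.
3. Otherwise, if the reset coin fires, reset.
4. Otherwise, vote on $l$. Add one to the counter for an up vote and subtract one for any other, staying within $\{0,\dots,m\}$.

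If $s<2n$, then $m=1$ and no memory is used. With probability $\beta$, the agent votes on a uniform neighbour and moves there if the vote is up. Both versions satisfy Requirement 1.

**Lemma 5.** *(i) If $t\ge H$, and at time $t$ we have $\max(u_i,u_l)\ge\frac12$ and $\Delta_{il}\le\gamma$, then $J_t(i,l)\le2\beta e^{-\kappa m}$.*

*(ii) For the witness of a window, $\sum_tJ_t(i,l)\ge\eta\theta\gamma/(128n)$.*

*Proof.* For the memoryless version, both claims follow directly from (3) and (7). Consider Algorithm 3.

(i) By Lemma 1, $\Delta_{il}\le2\gamma$ during the preceding $H$ steps. An agent's votes on this edge are thus dominated by independent steps $\pm1$, each positive with probability $p$. Its counter can equal $m$ at time $t$ only if some final segment of these $H$ steps sums to at least $m$, or all $H$ steps sum to at least zero.

The first event has probability at most $(p/(1-p))^m\le e^{-\kappa m}$. The second has probability at most $(4p(1-p))^{H/2}$, by Chernoff's bound. Moreover,
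$$4p(1-p)=1-(1-e^{-\kappa})^2\le e^{-\gamma^3\kappa/6}.$$
For $\kappa\le2$, this follows from $(1-e^{-\kappa})^2\ge\kappa^2/6$ and $\kappa\ge\gamma^3$. For $\kappa\ge2$, it follows from $2e^{-\kappa}\le e^{-\kappa/2}$. Since $H\ge12m/\gamma^3$, the second probability is also at most $e^{-\kappa m}$. Multiplying by $\beta$ proves (i).

(ii) At least a fraction $\theta$ of the swarm starts the window in bin $i$. For such an agent, consider the event that:

- its move coin never fires in the window;
- its reset coin fires exactly once, within the first $H$ steps;
- this reset selects $l$.

The event has probability at least $\frac12\cdot\frac1{64}\cdot\frac1n$. Conditionally on it, the agent votes on $l$ in each of the last $2H$ steps, with mean increment at least $\gamma$. The counter can rise by at most $m$ in total. So the expected number of up votes cast while it equals $m$ is at least $2\gamma H-m\ge\gamma H$.

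Finally, $J_t(i,l)$ is $\beta$ times the fraction of the swarm in bin $i$ with neighbour $l$ and counter $m$. Summing over the window proves (ii). ∎

*Proof of the upper bound in Theorem 1(a).* By (3) and Lemma 5(ii), the witness contributes at least $7\eta\theta\gamma^2/(128n)\ge2\zeta\eta$ to $\sum_tD_t$. A negative term of $D_t$ has $w_i<w_l$, so Lemma 5(i) applies to it. Over a window, the negative terms have total magnitude at most
$$6\eta n^2e^{-\kappa m}/\theta\le\zeta\eta .$$
Requirement 2 holds, and the recovery time is at most $CH$.

After recovery, every $u_i$ lies in $[0.9,1.1]$, so $w=u$. Let $J_t^-$ be the total flux over ordered pairs with $\Delta_{il}\le\gamma$. By Lemma 5(i), $J_t^-\le2n^2\beta e^{-\kappa m}$. Every other pair has $u_i-u_l\ge\gamma$, and hence $D_t\ge\gamma J_t-J_t^-$.

Since $4J_t^2/\theta\le\gamma J_t$, inequality (2) gives
$$Q_{t+1}\le Q_t-\gamma J_t+2J_t^- .$$
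As $Q$ is bounded, the long-run average of $J_t$ is at most
$$4n^2\beta e^{-\kappa m}/\gamma\le e^{-\kappa m}/H\le\sigma .\qquad∎$$

## V. Lower Bounds

Take any protocol, local or not, with recovery time $T$ and idle rate $\sigma$. By Brouwer's theorem, its update map has a fixed point $\mu^*$. The two desired features imply that $\mu^*$ has error at most $\epsilon$ and switching rate at most $\sigma$. Let $x^*$ be its distribution over bins.

Choose a bin $i_0$ with $\Theta_{i_0}=\theta$. Remove half of its agents, uniformly over internal states, and renormalise to obtain $\mu_0$. Since $x^*_{i_0}\le0.55$,
$$\tfrac12\mu^*\le\mu_0\le1.38\,\mu^*,\qquad u_{i_0}\le0.76\ \text{ at time }0 .$$

Let $\tau$ be the first time by which a fraction $\theta/10$ of the agents have moved at least once. Recovery requires $u_{i_0}\ge0.9$ at time $T$, so $1\le\tau\le T$. Before time $\tau$, each $x_i$ differs from its initial value by less than $\theta/10\le x_i^*/9$. Thus
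$$\tfrac13x_i^*\le x_i\le\tfrac53x_i^*\qquad\text{for all }i\text{ and all }t<\tau. \tag{8}$$

### A. Silent Protocols

**Theorem 3.** *Every silent protocol satisfies*
$$T\ge\frac{\theta\,25^{-ks}}{40\,\sigma}\qquad\text{and}\qquad 10^{kT}\ge\frac{\theta}{14\,\sigma}.$$

*Proof.* By (8), the probability of each observation before time $\tau$ is within a factor 5 of its value at $\mu^*$. Each transition probability of an agent is a nonnegative combination of products of at most $k$ such probabilities. It is therefore within a factor $\Gamma=5^k$ of its value at $\mu^*$.

Follow an agent until its first move. This is a process on at most $s$ states and one absorbing state. From time $\tau$ onwards, replace its transition probabilities by those at $\mu^*$. Let $\nu\ge1$ be the number of steps to absorption, and put $\alpha=\tau/(\tau+1)$.

At equilibrium, each step moves an agent with probability at most $\sigma$. Hence
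$$\mathbb E^*\alpha^\nu\le\sigma\sum_{t\ge1}\alpha^t=\sigma\tau .$$
Lemma 6 in the Appendix compares the two processes. Together with $\alpha^\tau\ge1/e$, it gives
$$\theta/10\le\Pr(\nu\le\tau)\le e\,\mathbb E\alpha^\nu\le1.38\,e\,\Gamma^{2s}\sigma\tau .$$
This proves the first bound.

Comparing the probabilities of individual paths gives instead
$$\theta/10\le1.38\,\Gamma^\tau\tau\sigma\le1.38\cdot10^{k\tau}\sigma,$$
which proves the second. ∎

Together with $T\ge1$, Theorem 3 proves the lower bound in Theorem 1(a).

### B. Signalling Protocols

**Theorem 4.** *Every signalling protocol satisfies*
$$10^{(k+1)^T}\ge\frac{\theta}{10\,\sigma}\qquad\text{and}\qquad T\ge\frac{cL}{(k+1)^{4ns}}.$$

*Proof.* Suppose that $\mu_t\le(R_t/3)\mu^*$, where $t<\tau$ and $R_t\ge3$. By (8), each observation has probability at most $R_t$ times its equilibrium value. Therefore
$$\mu_{t+1}\le(R_t^{k+1}/3)\,\mu^*,\qquad J_t\le R_t^{k+1}\sigma .$$
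We may take $R_t=5^{(k+1)^t}$. Then
$$\theta/10\le\sum_{t<\tau}J_t\le\tau\,5^{(k+1)^\tau}\sigma\le10^{(k+1)^\tau}\sigma,$$
which is the first bound.

For the second, we find a gap among the equilibrium masses. Put $\lambda_j=\sigma^{1/(2k+2)^j}$. There are at most $ns$ pairs (bin, state). So one of the $ns+1$ intervals $[\lambda_j,\lambda_{j+1})$, for $0\le j\le ns$, contains none of their masses under $\mu^*$.

Write $\lambda=\lambda_{j+1}$ for this interval. Every pair is either *common*, with equilibrium mass at least $\lambda$, or *rare*, with equilibrium mass below $\lambda^{2k+2}$. Moreover,
$$\sigma\le\lambda^{2k+2},\qquad \log(1/\lambda)\ge L(2k+2)^{-ns-1}.$$

Call an agent's step *exceptional* if the agent moves or ends in a rare pair. At equilibrium, this has probability at most $(ns+1)\lambda^{2k+2}$.

Consider an outcome of a step in which the agent's own pair and all observed pairs are common. Its probability is a weight fixed by the protocol, multiplied by at most $k+1$ sampling probabilities. Each of these is at least $\lambda$ at equilibrium and at most one under $\mu_t$. Under $\mu_t$, exceptional outcomes of this kind therefore have total probability at most
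$$A:=(ns+1)\lambda^{k+1}.$$

Let $\rho_t$ be the mass of the rare pairs under $\mu_t$. An observation made from bin $i$ is rare with probability at most $\rho_t/x_i$, because the chosen set contains $i$. So the probability that an agent is rare or makes a rare observation is at most $(1+kn)\rho_t$. Consequently
$$\max(\rho_{t+1},J_t)\le(1+kn)\rho_t+A,\qquad \rho_0\le2A .$$
By induction, $J_t\le2A(2+kn)^{t+1}$. Summing over $t<T$ gives $\theta/10\le4A(2+kn)^T$.

Take logarithms and use $1\le\log(2+kn)\le n(k+1)$. This yields
$$T+\log\frac{40(ns+1)}\theta\ge\frac{L}{n(2k+2)^{ns+1}}\ge\frac{L}{n(k+1)^{3ns}} .$$
The left side is at most $CsT$, and $s\le(k+1)^{ns}$. The second bound follows. ∎

Together with $T\ge1$, Theorem 4 proves the lower bound in Theorem 1(b). The constants in the upper bounds were obtained from $\theta$, $\epsilon$ and $n\le1/\theta$ by finitely many polynomial or logarithmic estimates, as were those in this section. This completes the proof of Theorem 1.

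**Remark 2.** The lower bounds use only one equilibrium and one loss of agents. They therefore also apply to a protocol that is merely required to rest at an equilibrium and repair that loss. They do not cover agents with a common clock. Nor do they cover protocols that keep their idle rate low only by oscillating internally and have no equilibrium with that rate.

## VI. Finite Swarms

Now let there be $N$ agents. Observations are drawn with replacement, and an agent may draw itself. Here $J_t$ denotes the expected fraction of agents that move, given the current configuration.

**Theorem 5.** *(a) Let $\sigma$ be sufficiently small and $N\ge\sigma^{-5}$. Run Algorithm 1 with $k=1$ from any configuration. With probability at least $1-4ne^{-1/\sigma}$, the following hold up to time $e^{1/\sigma}$:*

- *the error is at most $\epsilon$ for $t\ge CL$;*
- *the error is at most $C\sigma L$, and $J_t\le\sigma$, for $t\ge CL^2/\sigma$.*

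*(b) Let $N\ge C$ and $\sigma\le1/4$. Suppose a silent protocol has a stationary law under which $\mathbb EJ_t\le\sigma$ and the error exceeds $\epsilon$ with probability at most $\sigma$. Draw a configuration from this law and remove half of the agents in $i_0$, rounding down. If the remaining swarm has error at most $\epsilon$ after $T$ steps with probability at least $3/4$, then*
$$T\ge\frac{\theta\,625^{-ks}}{220\,\sigma}.$$

*Proof.* (a) Given the current configuration, agents act independently. The expected next empirical distribution is the mean-field update of the current one. By Hoeffding's inequality, each of its $2n$ entries deviates by more than $\sigma^2$ with probability at most $2e^{-2/\sigma}$. A union bound over time gives the stated probability.

On the resulting event, (2) holds with an additional error $O(\sigma^2)$ per step. The same is true of (5) whenever $x_i\ge\theta/2$. Here $H$ is of order $L$, so the accumulated errors in $x$ and $Q$ over a window are $O(L\sigma^2)$. For small $\sigma$, Lemma 1 holds with its bounds doubled, and Lemma 2 is unchanged.

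Since $\delta$ is of order $\sigma$, the first inequality in (6) holds with $\delta/5$ in place of $\delta/4$. The second still gives $a_i'\ge\gamma$. Each window starting with $Q\ge\bar Q$ then lowers $Q$ by at least $\zeta\eta/2$. The proof of Theorem 2 gives the first claim.

By (4), $\sqrt{X'}\le(1-c\sigma/L)\sqrt X+C\sigma^2$. After $CL^2/\sigma$ steps, the error is thus at most $C\sigma L$, and every $|h_i|$ is at most $\gamma$. From then on,
$$a_i'\le(1-\gamma/2)a_i+\delta+C\sigma^2 .$$
After a further $CL$ steps, every $a_i$ is at most $\sigma$, and $J_t\le\frac32\beta\sigma\le\sigma$.

(b) Put $\alpha=T/(T+1)$ and $\Gamma=5^k$. Consider the reference chain obtained by fixing $x=\Theta$ and stopping an agent at its first move. Let $\bar V$ be the mean of $\alpha^\nu$ for this chain, started from a uniformly chosen agent of the stationary swarm. Whenever all $u_i\in[\frac13,\frac53]$, the true transition probabilities are within a factor $\Gamma$ of the reference ones.

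In the stationary swarm, replace the chosen agent's transitions by the reference ones as soon as the error exceeds $\epsilon$. Actual moves contribute at most $\sigma T$ to the resulting value of $\mathbb E\alpha^\nu$. The possibility of replacement contributes at most another $\sigma T$. Lemma 6 gives
$$\Gamma^{-2s}\bar V\le2\sigma T .$$

For the reduced swarm, make the replacement once a fraction $\theta/10$ of its agents have moved. Make it at once if the error before removal exceeded $\epsilon$. For large $N$, the calculation leading to (8) gives $u_i\in[\frac13,\frac53]$ until the replacement.

With probability at least $\frac12$, the error before removal is at most $\epsilon$ and the repair succeeds. In that case, at least $\theta N/20$ agents make their first move within $T$ steps and before the replacement takes effect. Lemma 6 now gives
$$\theta/40\le e\,\Gamma^{2s}\bar V\le2e\,\Gamma^{4s}\sigma T .\qquad∎$$

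Taking $\sigma=N^{-1/5}$, one visible bit gives repair in $O(\log N)$ steps. Silent agents with fixed $k$ and $s$ need $\Omega(N^{1/5})$ steps under the conditions of part (b).

## VII. Conclusion

For clockless agents with bounded perception on a fixed arena, recovery time and idle switching obey the laws of Theorem 1. With fixed perception and fixed private memory, feedback leaves the open-loop relation $T\asymp1/\sigma$ intact, however far the agents can see. A one-bit recruitment signal makes the relation logarithmic, and no fixed number of further bits improves that order. Visible memory with order $\log\log(1/\sigma)$ states makes it doubly logarithmic, which is optimal.

The constants in our protocols are polynomial but large, and we have not optimised them. Their sharp dependence on the arena and the tolerance remains open. So do the upper bound in Theorem 1(b) for $k\le3$ and the optimal law for signalling swarms of moderate size.

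## Appendix

### Perturbation of an Absorbing Chain

**Lemma 6.** *Let $K$ be a Markov kernel on at most $s$ states together with an absorbing state $*$. Let $0<\alpha<1$, let $\nu$ be the absorption time, and put $V_K(q)=\mathbb E_q\alpha^\nu$, with $\alpha^\infty=0$. Suppose that a process starts at $q$ and that, given the past, its transition probabilities are always within a factor $\Gamma\ge1$ of those of $K$. Then*
$$\Gamma^{-2s}V_K(q)\le\mathbb E\alpha^\nu\le\Gamma^{2s}V_K(q).$$

*Proof.* Let $\mathcal K(q)$ be the compact set of probability vectors that lie entrywise within a factor $\Gamma$ of $K(q,\cdot)$. The equation
$$V(q)=\alpha\max_{\pi\in\mathcal K(q)}\Big(\pi(*)+\sum_{\tilde q\ne*}\pi(\tilde q)V(\tilde q)\Big)$$
has a unique solution, because its right side is a contraction. Iterating the equation shows that $V$ bounds $\mathbb E\alpha^\nu$ from above for every admissible process. The maximising rows form a kernel $\tilde K$ with $V=V_{\tilde K}$. Replacing the maximum by a minimum gives the corresponding lower bound. It therefore suffices to compare two fixed kernels.

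Add a second absorbing state, entered with probability $1-\alpha$ at each step, and multiply the other transition probabilities by $\alpha$. Then $V_K(q)$ is the probability of ending at $*$.

A *forest* selects one outgoing transition from each nonabsorbing state and contains no cycle or loop. Its weight is the product of the selected probabilities. By the forest formula [13, Ch. 6, §3], the probability of ending at $*$ is the total weight of the forests in which $q$ leads to $*$, divided by the total weight of all forests.

Each weight has at most $s$ factors. Passing from $K$ to $\tilde K$ therefore changes the numerator and the denominator each by a factor of at most $\Gamma^s$. ∎
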